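# How Large a Crowd Can a Few Control Questions Support? Sharp Regret under a Worker Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester tests $M$ workers on $n$ control questions, hires at most $K$ of them, and aggregates their answers. We determine, up to constant factors, how much accuracy is lost by not knowing the distribution of the workers' reliabilities. In the one-coin model, with any fixed number of classes and no worker worse than chance, the minimax excess error is of order
$$\min\Big\{1,\ \sqrt{\big(\log M\,\log\log K+\sqrt{\log M}\,\log K\big)/n}\,\Big\}$$
once $K$ exceeds a constant and $n$ exceeds a constant multiple of $\log M$. An explicit polynomial-time algorithm attains this rate. Hiring the whole budget is therefore nearly free in statistical terms: for $K\le e^{\sqrt{\log M}}$, the number of control questions needed grows only as $\log\log K$.

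## 1 Introduction

Crowdsourcing replaces an expert by many cheap workers of uneven quality. Their answers are usually combined by a weighted vote, with weights obtained from a short test on questions whose answers are known. Because the test is short, each additional worker brings an error in the weights along with some information.

Should the requester then use the whole budget? Li and Liu (2015) observed that exact Bayesian inference can only gain from more workers, but requires knowledge that is unavailable in practice. They proposed hiring a small group, chosen by optimizing an error bound for linear weights, and found that it often beats the full crowd. This leaves open whether the harm done by a large crowd is unavoidable or comes from the aggregation rule.

We answer this question for every sufficiently large budget. Our benchmark is the Bayes procedure that sees the same test scores, has the same budget, and also knows the population from which the workers were drawn. Coming within a small tolerance of it, for all populations of workers no worse than chance, takes on the order of
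$$\log M\,\log\log K+\sqrt{\log M}\,\log K$$
control questions. By contrast, when $K=M$, selection followed by the usual linear or log-odds weights needs more than $M$ control questions, however the subset is chosen.

Our method reads the weights off the histogram of all test scores. Errors in the weights matter little where the crowd carries a strong signal. Where the signal is weak, the histogram has nearly the shape produced by random guessers, and we can smooth it over long windows. Counting these windows gives the rate.

**Related work.** With known reliabilities, log-odds weights are optimal (Nitzan and Paroush, 1982), and Gao et al. (2016) found the exact error exponent. Berend and Kontorovich (2014) studied estimated weights. At a constant error level, their guarantee for plug-in log-odds weights asks for quadratically many control questions in the crowd size. The benchmarks in these works know every individual reliability, whereas ours knows their distribution. Li (2026) gives empirical evidence for keeping weak judges after calibration.

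Learning a Bayes rule from parallel observations is the empirical Bayes problem of Robbins (1956). For Gaussian means under squared error, polylogarithmic regret bounds are due to Jiang and Zhang (2009), Polyanskiy and Wu (2021), and Chen and Wu (2026). Greenshtein and Park (2009) and Ouyang and Liang (2017) apply the idea to high-dimensional classification. We know of no earlier result that determines how classification regret depends on a budget. Our proofs borrow kernel estimation of posterior means (Brown and Greenshtein, 2009), "twicing" kernels (Stuetzle and Mittal, 1979), the bandwidth rule of Goldenshluger and Lepski (2011), and barely detectable sparse mixtures (Donoho and Jin, 2004).

**Outline.** Section 2 defines the regret. Section 3 gives the results and the algorithm. Sections 4 and 5 contain discussion and conclusions. The proofs are in the supplementary material.

## 2 Background and problem setting

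Fix the number of classes $L\ge2$ and put $p_0=1/L$. The reliabilities $w_1,\dots,w_M$ are drawn independently from an unknown distribution $\pi$ on $[p_0,1]$. Nothing else is assumed about $\pi$. Worker $i$ obtains a score $c_i\sim\mathrm{Bin}(n,w_i)$ on the control questions.

An item has a uniformly random label $y\in[L]$. If hired, worker $i$ gives an answer $Z_i$ that equals $y$ with probability $w_i$ and is otherwise uniform on the wrong labels. All responses are independent given the reliabilities and $y$.

A *procedure* sees the scores, hires a set $S$ with $|S|\le K$, and predicts $y$ from the scores and $(Z_i)_{i\in S}$. Its *regret* at $\pi$ is its error probability minus the smallest error probability of any procedure designed for $\pi$.

The latter is easy to describe. Put
$$p(c)=\mathbb E[w_i\mid c_i=c],\qquad t(c)=p(c)-p_0,\qquad p_i=p(c_i),\qquad t_i=t(c_i).$$
Given the scores, the workers answer independently with reliabilities $p_i$. The function $p(c)$ is nondecreasing, and a better worker can simulate a worse one by sometimes guessing. It is therefore optimal to hire the $K$ top scorers and use the vote
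$$\hat y=\arg\max_{k}\sum_{i\in S}a_i\,\mathbf 1\{Z_i=k\},\qquad a_i=\log\frac{(L-1)p_i}{1-p_i}.\tag{1}$$

We write $\lesssim$, $\gtrsim$, $\asymp$ and $C$ for bounds and constants that depend only on $L$. Vector norms are Euclidean. Throughout,
$$B=\sqrt{\log(eM)},\qquad \delta=\frac B{\sqrt n},\qquad d=1+\log(1+\log K)+\frac{\log K}{B},\qquad \varepsilon=\delta\sqrt d .$$

## 3 Worker selection and weighting with optimal regret

**Theorem 1.** *There is a constant $C_0=C_0(L)$ with the following properties.*

*(a) For all $1\le K\le M$, all $n$ and all $\pi$, Algorithm 1 has regret $\lesssim\min\{1,\varepsilon\}$.*

*(b) If $C_0\le K\le M$ and $n\ge C_0\log M$, every procedure has regret $\gtrsim\min\{1,\varepsilon\}$ at some $\pi$.*

**Remark.** (i) For $K\ge C_0$ we have $n\varepsilon^2\asymp\log M\log\log K+\sqrt{\log M}\log K$. The two terms cross at $\log K\asymp\sqrt{\log M}\,\log\log M$.

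(ii) The benchmark may hire fewer than $K$ workers. So no smaller crowd beats Algorithm 1 by more than $C\varepsilon$, even if it is chosen and weighted with knowledge of $\pi$.

The upper bound begins with the cost of using wrong weights. For $\rho>0$, define the truncated signal $V_\rho=\sum_{i\in S}\min\{t_i,\rho\}^2$.

**Lemma 2.** *Let the workers in $S$ have reliabilities $p_i\in[p_0,1)$. The vote (1) has error $\lesssim e^{-\|t\|^2/C}$. Replacing $a$ by any $\hat a$ with $\|\hat a-a\|\le\rho$ increases the error by at most*
$$C\,e^{C\rho^2-\|t\|^2/C}\,\frac{\rho^2}{\sqrt{\rho^2+V_\rho}} .$$

We may therefore allow a total squared error of about $\varepsilon^2+\varepsilon\sqrt{V_\rho}$. We now construct estimates with this accuracy.

Let $N(c)$ be the number of workers with score $c$, and let $\hat R(c)=\sum_{c'\ge c}N(c')$ be the *rank* of $c$. Their means are $\mu(c)$ and $R(c)$. Write $\mathrm{Bin}(c;w)$ for the binomial probability and $z(w)=w/(1-w)$ for the odds. For a polynomial $k(x)=\sum_jk_jx^j$ and $v\in(0,1)$, define
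$$\Lambda_c[k;v]=\sum_jk_j\,z(v)^{-j}\frac{\binom nc}{\binom n{c+j}}N(c+j),\quad\text{so that}\quad \mathbb E\Lambda_c[k;v]=M\!\int\!\mathrm{Bin}(c;w)\,k\Big(\frac{z(w)}{z(v)}\Big)d\pi(w).\tag{2}$$
For integers $b,q\ge1$ and $u\in(0,1)$, let
$$A_b=\frac{1+x+\dots+x^{b-1}}b,\quad P=(1-v+vx)A_b^2,\quad D=1-(1-P)^q,\quad F=\Big(\frac{vx}{1-v+vx}-u\Big)D .$$
Since $P$ divides $D$, the function $F$ is a polynomial. At $x=z(w)/z(v)$ it equals $(w-u)D$. Thus $\Lambda_c[D;v]$ estimates $\mu(c)$, and $\Lambda_c[F;v]$ estimates $\mu(c)(p(c)-u)$.

Fix $\gamma=1/200$ and a small constant $\theta=\theta(L)>0$. Suppose that $r\le\hat R(c)<2r$, where $r\ge2$ is a power of two.

*The coarse estimate* is defined for *central* scores, those with $p_0/2\le c/n\le(1+p_0)/2$. Let $c^{(r)}$ be the largest score of rank at least $8r$, or $-\infty$ if there is none. Take
$$u=v=\frac cn,\quad h=\Big\lceil\tfrac13\min\big\{\sqrt{n\log r},\ c-c^{(r)}+\delta^{-1}\log r\big\}\Big\rceil,\quad q=\lceil\gamma\log r\rceil,\quad b=\lceil\theta h/q\rceil .$$
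The estimate is $c/n+\Lambda_c[F;v]/\Lambda_c[D;v]$ if the denominator is at least $r^{8\gamma}/h$, and $c/n$ otherwise.

*The fine estimate* is defined on $\mathcal Z=\{c:|c/n-p_0|\le3\delta\}$ and has a parameter $\kappa\in[\delta,1]$. Put $\bar K=K$ if $K\le\theta M$, and $\bar K=\infty$ otherwise. Let
$$h_r=\Big\lceil\min\Big\{\sqrt n,\ \frac\theta\delta\log r,\ \frac\theta\delta\Big(1+\log_+\frac{\bar K}r\Big)\Big\}\Big\rceil .$$
Take $u=p_0$, $z(v)^2=z(p_0)z(c/n)$, $q=5$ and $b=\lceil\kappa h_r/40\rceil$. The estimate is $p_0+\Lambda_c[F;v]/\Lambda_c[A_{\lceil1/\delta\rceil};p_0]$ if the denominator is at least $\delta\sqrt r$, and $p_0$ otherwise.

---

**Algorithm 1.** (If $\varepsilon>1/C_0$, use any vote.)

1. Hire the set $S$ of the $K$ top scorers. Split it into blocks $S_r=\{i\in S:r\le\hat R(c_i)<2r\}$, for $r=1,2,4,\dots$
2. Give each hired worker the coarse estimate, or $c_i/n$ where that is undefined.
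3. For each $\kappa\in\{1,\frac12,\frac14,\dots\}\cap[\delta,1]$, form a vector $\hat p^\kappa$ as follows.
   - In each block with $r\ge2$, take the vector of fine estimates of the workers with scores in $\mathcal Z$. Project it onto the ball of radius $\delta r^{1/20}$ around their coarse estimates. The other workers keep the estimates from step 2.
   - Clip each estimate to $[c_i/n-2\delta,\ c_i/n+2\delta]$, and then to $[p_0,1-\delta^2]$.
4. Set $\hat p=\hat p^{\hat\kappa}$, where $\hat\kappa$ minimizes
$$\mathrm{crit}(\kappa)=\varepsilon\kappa^{-5}+\max_{\kappa'\le\kappa}\big(\|\hat p^\kappa-\hat p^{\kappa'}\|-\varepsilon\kappa'^{-5}\big)_+ .$$
5. Vote by (1) with $\hat p_i$ in place of $p_i$.

---

The algorithm uses a number of arithmetic operations polynomial in $M$ and $n$. Call a hired worker *strong* if $c_i/n>(1+p_0)/2$, and *moderate* otherwise.

**Theorem 3.** *Suppose $\varepsilon\le1/C_0$. There is a function $X\ge1$ of the scores, with $\mathbb EX\lesssim1$, such that whenever $\varepsilon X\le1$,*
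$$\sum_{i\ \mathrm{moderate}}(\hat p_i-p_i)^2\lesssim(\varepsilon X)^2+\varepsilon X\sqrt{V_\rho}+\frac{\delta^2V_\rho}{\rho^2}+\delta^9V_\rho\qquad\text{for all }\rho\ge\delta.\tag{3}$$

Lemma 2 and Theorem 3 yield Theorem 1(a). The next statement shows that choosing a subset cannot substitute for learning the weights.

**Proposition 4.** *Let $L=2$, $K=M$ and $n\le M$, with $M$ large. Consider any weighted vote, with ties broken by a fair coin, that never gives positive weight to a worker with $c_i\le n/2$. Whatever subset it hires, it has regret at least $0.01$ at some $\pi$.*

This covers both the linear and the log-odds weights of Li and Liu (2015).

## 4 Discussion

*Where does $\log\log K$ come from?* Among near-random workers, the logarithm of the rank increases by one every $1/\delta$ score points. The top $K$ thus occupy about $\log K$ cells of that length. A smoothing window can contain at most about $B$ cells, and it must shrink geometrically near both ends of this range. That leaves about $\log K/B+\log\log K$ windows, each costing $\delta^2$ in squared error. The lower bound hides the same number of small groups of competent workers.

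*Does this contradict the success of small crowds?* No. Linear weights can be far from optimal, so discarding workers can improve them. Theorem 1 says that, within this model, all but $O(\varepsilon)$ of any such gain is also available by reweighting.

*What is not covered?* The upper bound excludes workers below chance and general confusion matrices. Our procedure and its benchmark both label each item from that item's answers, whereas EM also pools unlabeled items. We have not tuned the constants or run experiments.

## 5 Conclusion

We determined the minimax regret of hiring and aggregating $K$ out of $M$ workers after $n$ control questions. The statistical cost of a larger crowd is real, but it grows only doubly logarithmically at first, and logarithmically afterwards. The corresponding rate for general confusion matrices remains open.

# Supplementary Material

We choose $\theta$ small, and then $C_0$ large. Constants in exponents, as in $r^C$ and $e^{C\delta j}$, do not depend on $\theta$.

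## Proof of Lemma 2: stability of the weighted vote

We use the Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2). Let $\mathcal Q(\xi,\lambda)=\sup_x\mathbb P(x\le\xi\le x+\lambda)$. For independent $\xi_i$ and $0<\lambda_i\le\lambda$,
$$\mathcal Q\Big(\sum_i\xi_i,\lambda\Big)\le C\lambda\Big(\sum_i\lambda_i^2\big(1-\mathcal Q(\xi_i,\lambda_i)\big)\Big)^{-1/2}.$$

Fix labels $k\ne l$, and let $P_k,P_l$ be the laws of the answers under them. Put $\bar p_i=(1-p_i)/(L-1)$. The measure $\sqrt{P_kP_l}$ has total mass
$$\prod_i\big(1-(\sqrt{p_i}-\sqrt{\bar p_i})^2\big)\le e^{-\|t\|^2/4},$$
which proves the first claim.

Let $Q$ be the normalization of this measure. Under $Q$, the variables $s_i=\mathbf 1\{Z_i=k\}-\mathbf 1\{Z_i=l\}$ are independent and symmetric, and each is nonzero with probability at least $2/L$. Put $U=\sum a_is_i$ and $U'=\sum(a_i-\hat a_i)s_i$. Then $P_k-P_l=2\sqrt{P_kP_l}\sinh(U/2)$. If the optimal vote chooses $k$ and the perturbed vote chooses $l$, then $0\le U\le U'$. This pair of labels therefore contributes at most
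$$Ce^{-\|t\|^2/4}\sum_{j\ge0}(j+1)\rho\,e^{(j+1)\rho}\;Q\big(|U|\le(j+1)\rho,\ U'\ge j\rho\big).$$

We claim that the last probability is $\lesssim(j+1)e^{-j^2/8}\rho/\sqrt{\rho^2+V_\rho}$. If $V_\rho<3\rho^2$, this follows from Hoeffding's inequality. Otherwise split the workers into two groups, each carrying at least a third of $V_\rho$. One group must contribute at least $j\rho/2$ to $U'$, which has probability at most $e^{-j^2/8}$. Condition on that group, and apply the Kolmogorov–Rogozin inequality to the workers with $t_i>0$ in the other, taking $\lambda_i=\min\{t_i,\rho\}<a_i$. This proves the claim. Summing over $j$ and over pairs of labels finishes the proof. ∎

## Proof of Theorem 3: accuracy of the estimated reliabilities

### Step 1. Preliminaries

*Binomial ratios.* For central $c$ and $|j|\le4\delta n$, multiplying consecutive ratios gives
$$\mathrm{Bin}(c+j;w)=\beta_j^{-1}\Big(\frac{z(w)}{z(c/n)}\Big)^j\mathrm{Bin}(c;w),\qquad1\le\beta_j\le e^{Cj^2/n}.\tag{4}$$
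Here $\beta_j$ does not depend on $w$ and increases for $j\ge0$.

For scores $c-j\le c$ in $[p_0n/4,(3+p_0)n/4]$,
$$R(c-j)+1\le Ce^{C\delta j}\,(R(c)+1).\tag{5}$$
By iteration, it suffices to check this for $j\le1/\delta$. If $|w-c/n|\le4\delta$, the intervals $[c-j,c)$ and $[c,c+j)$ have comparable binomial probabilities. Otherwise the first has probability at most $1/M$, by Hoeffding's inequality.

*Kernels.* The polynomials $D$ and $F$ have degree below $2qb$. They are products of $A_b^2\sum_{i<q}(1-P)^i$ with $1-v+vx$ and with $(1-u)v(x-1)+(v-u)$, respectively. The coefficients of the sum have $\ell_1$ norm at most $2^q$. Writing TV for the total variation of a coefficient sequence padded with zeros, we get
$$\mathrm{TV}(D)\lesssim 2^q/b,\qquad \mathrm{TV}(F)\lesssim2^q\big(|v-u|+1/b\big)/b.\tag{6}$$
Also $|1-P(e^\lambda)|\le2b|\lambda|e^{2b|\lambda|}$, because $P$ generates a distribution on $[0,2b]$. Hence
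$$|1-D(e^\lambda)|\le(4qb/h)^q\,e^{h|\lambda|}\qquad\text{whenever }h\ge4qb.\tag{7}$$

*Atypical workers.* Let $\mathrm{hel}$ denote the $\ell_2$ distance between the square roots of two laws. Let $\eta_i$ be this distance between the Bernoulli laws with means $p_i$ and $c_i/n$, so that $|p_i-c_i/n|\le\eta_i$. The squared distance is convex and is at most the Kullback–Leibler divergence. The inequalities of Jensen and Chernoff give
$$\mathbb Ee^{n\eta_i^2/2}\le\mathbb Ee^{n\,\mathrm{KL}(c_i/n\|w_i)/2}\le3 .$$
Call worker $i$ *atypical* if $\eta_i>2\delta$, and put $\zeta=2+\sum_{i\text{ atypical}}\eta_i/\delta$.

A sum of independent nonnegative terms $\xi_i$ has bounded moments of all orders if $\sum_i\mathbb E\xi_i^k$ is bounded for each $k$. This applies to $\zeta$. Because of clipping, the atypical moderate workers have total squared error $\lesssim\delta^2\zeta^2$. For a typical moderate worker, clipping does not increase the error, and the final error is at most $4\delta$.

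*Counts.* For a power of two $r$, consider the event
$$|N(J)-\mu(J)|\le r^\gamma\big(1+\sqrt{\mu(J)}\big)\quad\text{for all intervals }J\subset\{c:R(c)\le r^2\}.\tag{8}$$
Under the quantile transform, these intervals become subintervals of $[0,r^2/M]$. Round their endpoints to multiples of $1/M$ and apply Bernstein's inequality. This shows that (8) fails with probability at most $Cr^4e^{-r^\gamma/C}$.

So (8) holds for all $r\ge r_0$, where $r_0$ is a random power of two with bounded moments of all orders. We take $r_0\ge r_{\min}$, a large constant. Applying (8) at a suitable level gives
$$|\hat R(c)-R(c)|\le\big(R(c)+\sqrt{r_0}\big)/10\qquad\text{for every }c.\tag{9}$$
If $r\ge r_0$, every score $c$ in block $S_r$ therefore has $r/2\le R(c)\le4r$. If $c$ is also central, then (5), (9) and $\hat R(c+1)<K$ give $r\le C_1K$, with $C_1$ independent of $\theta$.

### Step 2. The coarse estimate

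Let $\omega(c)=(1+|c/n-p_0|/\delta)^{-3/2}$. We show that, after enlarging $r_0$ while keeping its moments bounded, every $r\ge r_0$ satisfies
$$\sum_{i\in S_r,\ c_i\text{ central}}\omega(c_i)\,(\hat p_i^{\rm coarse}-p_i)^2\le\delta^2r^{11\gamma}.\tag{10}$$

Fix a central score $c$ in the block. We have $h\gtrsim\delta^{-1}\log r$, so $b\le2\theta h/q$. Put $\lambda=\log(z(w)/z(c/n))$ and
$$g(j)=\beta_j\,\mu(c+j)=M\int\mathrm{Bin}(c;w)e^{j\lambda}\,d\pi(w).$$
This function is log-convex. The definition of $h$, together with (5) and (9), gives $R(c-3h)\le r^C$. By (4), $\sum_{|j|\le3h}g(j)\le r^C$, and convexity gives $g(\pm2h)\le r^C/h$.

Since $|w-c/n|\le|\lambda|$, Jensen's inequality yields
$$|p(c)-c/n|\le\frac1{2h}\log\frac{2r^C}{h\mu(c)}.\tag{11}$$
By (2) and (7), the biases of $\Lambda_c[D;v]$ and $\Lambda_c[F;v]$ are at most $2(8\theta)^qr^C/h$ and $2(8\theta)^qr^C/h^2$. For small $\theta$ these are at most $1/h$ and $1/h^2$.

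Put $\mu_+=\mu(c)+1/h$. The kernels are supported on $0\le j\le4\theta h$. There $\beta_j\le r^{C\theta}$, and log-convexity gives $\mu(c+j)\le\mu_+r^{C\theta}$. Summation by parts, using (6) and (8), now gives
$$\big|\Lambda_c[D;v]-\mu(c)\big|+h\,\big|\Lambda_c[F;v]-\mu(c)(p(c)-c/n)\big|\lesssim r^{3\gamma}\sqrt{\mu_+/h}.$$

If the denominator passes its threshold, then $h\mu(c)\gtrsim r^{8\gamma}$ and the denominator is $\asymp\mu(c)$. By (11), the error is then $\lesssim r^{3\gamma}\log r/(h\sqrt{h\mu(c)})$. If it does not pass, then $h\mu(c)\lesssim r^{8\gamma}$ and the error is bounded by (11). In both cases the squared error is
$$\lesssim r^{9\gamma}\,\frac{\psi(h\mu(c))}{h^2},\qquad\text{where }\psi(x)=\begin{cases}1/x,&x\ge1,\\ \log^2(e/x),&x<1.\end{cases}$$

This bound decreases in $h$. Let $\underline c$ be the smallest score with $R\le4r$. By (9), $c^{(r)}<\underline c\le c$. Hence $h\gtrsim\underline h(c):=\min\{\sqrt n,\ c-\underline c+1/\delta\}$, which is deterministic. Define
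$$W_r=\sum_{i:\,c_i\ge\underline c}\omega(c_i)\,\frac{\psi\big(\underline h(c_i)\mu(c_i)\big)}{(\delta\,\underline h(c_i))^2}.$$
We have $\delta\underline h\ge1$, and $x\psi(x)^k$ is bounded for each $k\ge1$. So the $k$th moments of the terms of $W_r$ add up to at most a constant times
$$\sum_{c\ge\underline c}\frac{\omega(c)}{\delta^2\underline h(c)^3}\lesssim\sum_{j\ge0}\frac1{\delta^2(j+1/\delta)^3}+\frac{\delta n}{\delta^2n^{3/2}}\lesssim1 .$$
Thus $W_r$ has bounded moments of all orders. We may enlarge $r_0$ so that $W_r\le r^\gamma$ for all $r\ge r_0$, and (10) follows.

On $\mathcal Z$ we have $\omega\asymp1$, and $11\gamma<1/10$. So, for $r\ge r_0$, *the ball used in Algorithm 1 contains the true vector.*

### Step 3. The fine estimate on quiet blocks

Call $r$ *quiet* if $t(c)\le\delta r^{-0.3}$ whenever $R(c)\ge r^{0.9}$. This is a deterministic property. In this step, $r$ ranges over the quiet powers of two in $[r_{\min},C_1K]$, and
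$$J_r=\{c\in\mathcal Z:\ r/2\le R(c)\le4r\}.$$

*Shape of the histogram.* Expressing $\int w^{c+1}(1-w)^{n-c}d\pi$ in two ways gives
$$\frac{\mu(c+1)}{\mu(c)}=\frac{\mathrm{Bin}(c+1;p_0)}{\mathrm{Bin}(c;p_0)}\cdot\frac{p(c)}{z(p_0)(1-p(c+1))}.\tag{12}$$
The last factor is $1+O(\delta r^{-0.3})$ as long as $R(c+1)\ge r^{0.9}$. Let $c\in J_r$ and $|j|\le h_r+\lceil1/\delta\rceil$. By (5), $R(c+j)\ge r^{0.9}$. Therefore
$$\frac{\mu(c+j)}{\mu(c)}=\big(1+O(|j|\delta r^{-0.3})\big)\frac{\mathrm{Bin}(c+j;p_0)}{\mathrm{Bin}(c;p_0)}\asymp\Big(\frac{z(v)}{z(c/n)}\Big)^{2j}.\tag{13}$$

*Number of windows.* Suppose $r\le C_1\theta M$. Since $w\ge p_0$, each $c\in J_r$ satisfies $\mathbb P(\mathrm{Bin}(n,p_0)\ge c)\le4r/M$. The standard lower bound on binomial tails then gives
$$c/n-p_0\gtrsim\alpha:=\sqrt{\log(M/r)/n}.$$
The quantity $\delta r^{-0.3}$ is an arbitrarily small multiple of $\alpha$ when $r_{\min}$ is large. By (12), $\mu$ decays geometrically at rate $\gtrsim\alpha$ from $\min J_r$ until $R$ falls below $r^{0.9}$. Consequently
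$$|J_r|\lesssim\sqrt{n/\log(M/r)}.\tag{14}$$
In all cases $\sum_r|J_r|\lesssim|\mathcal Z|\lesssim B^2/\delta$. Use (14) for $r\le\theta\sqrt M$, and $\log r\gtrsim B^2$ for larger $r$. This gives $\delta|J_r|\lesssim\log r$.

We next show that
$$\sum_r\frac{|J_r|}{h_r}\lesssim\sum_r|J_r|\Big(\frac1{\sqrt n}+\frac\delta{\log r}+\frac\delta{1+\log_+(\bar K/r)}\Big)\lesssim d.\tag{15}$$
If $K\le\theta\sqrt M$, then $|J_r|\lesssim1/\delta$ throughout. The first term sums to $O((1+\log K)/B)$, and the other two sum to $O(1+\log(1+\log K))$.

If $K>\theta\sqrt M$, then $d\gtrsim B$. The first term sums to $O(B)$ and the second to $O(1+\log B)$. The third vanishes unless $K\le\theta M$, in which case (14) bounds its sum by $CB\sum_{j\ge1}j^{-3/2}$. This proves (15).

*The denominator.* Let $r\ge r_0$. By (8), (13) and summation by parts, the denominator at $c\in J_r$ equals
$$\mu(c)\big(1+O(r^{-0.3})\big)+O\big(\delta r^\gamma(1+\sqrt{\mu(c)/\delta})\big).$$

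If it is below $\delta\sqrt r$, then $\mu(c)\lesssim\delta\sqrt r$. Such scores lie in $O(\log r)$ intervals of length $1/\delta$. By (8) and (13), each interval holds $O(\sqrt r)$ workers. These workers receive the estimate $p_0$, at total squared error $\lesssim\delta^2r^{-0.1}\log r$.

Otherwise $\mu(c)\ge\delta$, and the denominator is $\mu(c)(1+O(r^{-0.24}))$. The error of the fine estimate is then
$$\lesssim\delta r^{-0.54}+\big|\Lambda_c[F;v]-\mu(c)t(c)\big|/\mu(c).$$
The first term contributes $O(\delta^2r^{-0.08})$ to the squared error of the block. Summed over $r$, these contributions are $O(\delta^2)$.

*Noise of the numerator.* Let $\xi_{r,\kappa}(c)=\Lambda_c[F;v]-\mathbb E\Lambda_c[F;v]$. The coefficient of $N(c+j)$ is $F_j\beta_j(z(c/n)/z(v))^j$. We have $b\asymp\kappa h_r$ and $h_r\gtrsim1/\delta$. So (6) and (13) give
$$\mathbb E\,\xi_{r,\kappa}(c)^2\lesssim\mu(c)\sum_jF_j^2\lesssim\mu(c)\,\delta^2\kappa^{-3}/h_r .$$
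Conditioning on $c_i=c$ changes this bound by a constant factor and an added term $O(F_0^2)=O(\delta^3\kappa^{-4}/h_r)$. Define
$$Y=\sum_\kappa\kappa^5\sum_r\ \sum_{i:\ c_i\in J_r,\ \mu(c_i)\ge\delta}\frac{\xi_{r,\kappa}(c_i)^2}{\mu(c_i)^2}.$$
By (15), $\mathbb EY\lesssim\delta^2d=\varepsilon^2$.

*Bias of the numerator.* Apply (7) with $h=h_r$. Since $w-p_0\ge0$, equations (2), (4) and (13) give
$$\big|\mathbb E\Lambda_c[F;v]-\mu(c)t(c)\big|^2\lesssim\kappa^{10}\mu(c)\sum_\pm(\mu t^2)(c\pm h_r).$$
Define
$$T=\sum_r\sum_{i:\,c_i\in J_r}\sum_\pm\frac{(\mu t^2)(c_i\pm h_r)}{\mu(c_i)}.$$

By (5), scores in $J_r$ and $J_{r'}$ are at least $(|\log(r/r')|-C)/(C\delta)$ apart. On the other hand, $|h_r-h_{r'}|\le1+\theta|\log(r/r')|/\delta$. So each score has the form $c\pm h_r$, with $c\in J_r$, in only boundedly many ways. Each such score has $t\le\delta$, and has $R\le C\bar K$ by (5) and the definition of $h_r$. Therefore
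$$\mathbb ET\lesssim\bar V:=\sum_{c:\,R(c)\le C\bar K}\mu(c)\min\{t(c),\delta\}^2 .$$
By (9), $\min\{R(c),C\bar K\}\lesssim r_0+\min\{\hat R(c),K\}$ for every $c$. Since $t$ is nondecreasing, integrating over its level sets gives
$$\bar V\lesssim\delta^2r_0+V_\delta.\tag{16}$$

Projection onto a ball containing the true vector does not increase the error. Typical workers in quiet blocks have scores in $\mathcal Z$. So, over the quiet blocks with $r\ge r_0$, their total squared error under $\hat p^\kappa$ is
$$\lesssim\delta^2+\kappa^{-5}Y+\kappa^{10}T.\tag{17}$$

### Step 4. The remaining workers

Fix $\rho\ge\delta$. The bounds below hold for every $\kappa$, and concern typical moderate workers only.

The blocks with $r<r_0$ contribute $O(\delta^2r_0)$. Now let $r_0\le r\le C_1K$ be a block that is not quiet.

*Scores in $\mathcal Z$.* The estimate and the truth lie in the same ball, so the squared error is at most $4\delta^2r^{0.1}$. By (9), at least $r^{0.9}/C$ hired workers have $t_i>\delta r^{-0.3}$. Thus $V_\rho\gtrsim\delta^2r^{0.3}$. Summing over these blocks gives $O(\delta\sqrt{V_\rho})$.

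*Scores outside $\mathcal Z$, with $t_i\le\rho$.* Here $t_i\asymp c_i/n-p_0\ge3\delta$. Let $\tau$ be the largest such $t_i$ in the block. By (10) and clipping, the squared error is
$$\lesssim\min\big\{\delta^2r^{0.06}(\tau/\delta)^{3/2},\ \delta^2r\big\}\le\delta\tau\,r^{0.04+1/3}.$$
The last inequality takes a geometric mean with weights $2/3$ and $1/3$. At least $\min\{r,K\}\gtrsim r$ hired workers have $t_i\ge\tau$, so $\tau\lesssim\sqrt{V_\rho/r}$. The sum over blocks is again $O(\delta\sqrt{V_\rho})$.

*Workers with $t_i>\rho$.* There are at most $V_\rho/\rho^2$ of them in all, and they contribute $O(\delta^2V_\rho/\rho^2)$.

### Step 5. The choice of $\kappa$

Combine (17) with Steps 1 and 4, and use $C\kappa^{-5/2}\sqrt Y\le\varepsilon\kappa^{-5}/2+C^2Y/\varepsilon$. On the moderate workers,
$$\|\hat p^\kappa-p\|\le E_\kappa+\varepsilon\kappa^{-5}/2,\qquad E_\kappa=E_0+C\kappa^5\sqrt T,$$
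where
$$E_0^2\lesssim\delta^2(r_0+\zeta^2)+(Y/\varepsilon)^2+\delta\sqrt{V_\rho}+\delta^2V_\rho/\rho^2 .$$

It follows that $\mathrm{crit}(\hat\kappa)\le\mathrm{crit}(\kappa)\le2E_\kappa+\varepsilon\kappa^{-5}$ for every $\kappa$. If $\hat\kappa\ge\kappa$, then $\|\hat p-\hat p^\kappa\|\le\mathrm{crit}(\hat\kappa)+\varepsilon\kappa^{-5}$. If $\hat\kappa<\kappa$, then $\|\hat p-p\|\le E_\kappa+\mathrm{crit}(\hat\kappa)$. In both cases $\|\hat p-p\|\lesssim E_\kappa+\varepsilon\kappa^{-5}$. Optimizing over the grid gives
$$\|\hat p-p\|^2\lesssim E_0^2+\varepsilon^2+\varepsilon\sqrt T+\delta^{10}T .$$

Set $X=r_0+\zeta^4+Y/\varepsilon^2+T/\bar V$, with $0/0=0$. Then $\mathbb EX\lesssim1$, and (16) gives $T\lesssim X(\delta^2X+V_\rho)$. When $\varepsilon X\le1$ we also have $\delta X\le1$, and (3) follows. ∎

## Proof of Theorem 1(a): regret of Algorithm 1

We may assume $\varepsilon\le1/C_0$. Condition on the scores, and let $e$ and $e^*$ be the errors of our vote and of the optimal vote. It suffices to prove $e-e^*\lesssim\varepsilon X$, so we may also assume $\varepsilon X\le1$.

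Since $\zeta^4\le X\le1/\delta$, every worker has $|p_i-c_i/n|\le\delta^{3/4}$. Hence moderate workers have $p_i$ bounded away from $1$, and strong workers have $t_i\gtrsim1$.

Put $s^2=\sum_{i\in S}t_i^2$. Let $\tilde p$ equal $\hat p$ on the strong workers and $p$ on the moderate ones. There are $O(s^2)$ strong workers. Since $\mathrm{hel}^2$ is subadditive over independent coordinates, the laws of the answers under $p$ and $\tilde p$ are at distance $H$, where
$$H^2\lesssim\delta^2(s^2+\zeta^2).$$
The same bound holds for $\sum_{i\text{ strong}}(\hat p_i-p_i)^2$.

*Case $s^2\ge1/\delta$.* Taking $\rho=1$ in (3) gives $\|\hat p-p\|\le s/2$ on all of $S$. The estimated weights satisfy
$$\hat p_i-p_0\le\hat a_i\lesssim(\hat p_i-p_0)\log(1/\delta).$$
Therefore $\sum\hat a_it_i\ge s^2/2$ and $\|\hat a\|\lesssim s\log(1/\delta)$. Applying Hoeffding's inequality to each wrong label gives $e\lesssim\exp\big(-s^2/(C\log^2(1/\delta))\big)\lesssim\delta$.

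*Case $s^2<1/\delta$.* Let $\tilde e$ and $\tilde e^*$ be the errors of our vote and of the best rule on $S$ when the reliabilities are $\tilde p$. The square root of the probability of any event changes by at most $H$ between the two laws. Hence
$$e-e^*\lesssim(\tilde e-\tilde e^*)+H\sqrt{\tilde e^*}+H^2 .$$
We have $\tilde p_i-p_0\gtrsim t_i$, so Lemma 2 gives $\tilde e^*\lesssim e^{-s^2/C}$. The last two terms are therefore $O(\delta X)$.

Let $\rho=\max\{\delta,\|\hat p-\tilde p\|\}$. The weights of $\hat p$ and $\tilde p$ differ by $O(\rho)$ in norm. Inequality (3), with truncation level $1$, gives $\rho^2\lesssim1+s$. So the exponential factor in Lemma 2 is bounded, and
$$\tilde e-\tilde e^*\lesssim\frac{\rho^2}{\sqrt{\rho^2+V_\rho}} .$$
Now use (3) with truncation level $\rho$. Since $V_\rho<1/\delta$,
$$\rho^2\lesssim(\varepsilon X)^2+\varepsilon X\sqrt{V_\rho}+\delta^2V_\rho/\rho^2 .$$
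Whichever of the three terms is largest, we obtain $\rho^2/\sqrt{\rho^2+V_\rho}\lesssim\varepsilon X$. ∎

## Proof of Theorem 1(b): the matching lower bound

We plant small groups of competent workers among random guessers. Their locations will be useful to know but impossible to learn. We fix a small $\eta>0$ and a large integer $G$, and then take $C_0$ large. Implied constants do not depend on $\eta$ or $G$ unless stated.

### Step 1. Candidate locations

Let $\mu_0(c)=M\,\mathrm{Bin}(c;p_0)$, and let $c_*$ be the largest score with $\mu_0(c_*)\ge\delta$. Stirling's formula gives $c_*/n-p_0\asymp\delta$. Consequently
$$\mu_0(c_*+j)\lesssim\delta e^{-\delta j/C},\qquad\mu_0(c_*-j)\lesssim\delta e^{C\delta j}\qquad(j\ge0).$$
Let $I$ be the interval of length $\log K/(C\delta)$ ending at $c_*$. For large $C$ we have $\mu_0(I)\lesssim\sqrt K$, and $c/n-p_0\asymp\delta$ on $I$.

We claim that there are at least $d/C(\eta)$ parameters $v_j$ with $v_j-p_0\asymp\delta$, and disjoint sets $I_j\subset I$, with the following properties. Here $q_j(c)$ denotes $\mathrm{Bin}(c;v_j)$, normalized to have mass one on $\{c\le c_*\}$.

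1. $q_j(I_j)\ge1/2$.
2. For every index set $\sigma$, $\ \sum_{c\le c_*}\big(\sum_{j\in\sigma}\sqrt{q_j(c)}\,\mathbf 1\{c\notin I_j\}\big)^2\le\eta|\sigma|$.
3. For $c\ge c_*$, $\ \sum_j\sqrt{q_j(c)}\le\eta\sqrt\delta\,e^{\eta\delta(c-c_*)}$.

Let $A=A(\eta)$ be large. We use the larger of the following two families.

*A family of size $\asymp\log K/(AB)$.* Put $nv_j=c_*-3jA\sqrt n$ and $I_j=\{|c-nv_j|\le A\sqrt n\}$, for all $j\ge1$ with $I_j\subset I$. We have
$$\sqrt{q_j(c)}\lesssim n^{-1/4}e^{-(c-nv_j)^2/(2n)}.$$
This gives properties 1 and 3, using $\delta\ge n^{-1/2}$. The inner sum in property 2 has supremum $\lesssim n^{-1/4}e^{-A^2/2}$ and $\ell_1$ norm $\lesssim|\sigma|n^{1/4}$, which gives property 2.

*A family of size $\asymp\log\log K/\log A$.* Put $s_j=A^{3j}/\delta$, for all $j\ge1$ with $A^{3j+1}\le\sqrt{\log K}$. Then $As_j\le\min\{\sqrt n,|I|/2\}$. Choose $v_j$ so that $q_j(c_*+1)/q_j(c_*)=e^{1/s_j}$, and let $I_j=\{s_j/A\le c_*-c\le As_j\}$.

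By log-concavity, $q_j(c)\le q_j(c_*)e^{(c-c_*)/s_j}$ for all $c$. By (4), the reverse inequality holds up to a constant within $\sqrt n$ of $c_*$. So $q_j(c_*)\asymp1/s_j$. On $\{c\le c_*\}$, it follows that $q_j$ has mass $O(1/A)$ outside $I_j$, and that $\sum_c\sqrt{q_iq_j}\lesssim A^{-3|i-j|/2}$. These bounds give all three properties.

### Step 2. The populations

Take $mG$ of the candidates, where $m\ge1$ is chosen in Step 4, and divide them into $m$ groups of size $G$. Let $\sigma$ contain one uniformly random index from each group, independently. Define $w_{(j)}$ and $\alpha_j$ by
$$z(w_{(j)})^2=z(p_0)z(v_j),\qquad M\alpha_j\,\mathrm{Bin}(c;w_{(j)})=\sqrt{\mu_0(c)q_j(c)}\quad\text{for all }c.$$
Then $w_{(j)}-p_0\asymp\delta$. The population $\pi_\sigma$ puts mass $\alpha_j$ at $w_{(j)}$ for each $j\in\sigma$, and the remaining mass at $p_0$.

Put $f_j=\sqrt{q_j/\mu_0}$, $f_\sigma=\sum_{j\in\sigma}f_j$ and $\alpha_\sigma=\sum_{j\in\sigma}\alpha_j$. Each $f_j$ is increasing. Properties 2 and 3 give
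$$\sum_jf_j(c_*)\le\eta,\qquad\sum_{c\le c_*}\mu_0f_\sigma^2\lesssim m,\qquad\sum_{c>c_*}\mu_0\big(f_\sigma+f_\sigma^{3/2}\big)\lesssim\eta.\tag{18}$$
Thus $\alpha_\sigma\lesssim\eta$, so $\pi_\sigma$ is a probability distribution. By Cauchy–Schwarz, $M\alpha_\sigma^2\lesssim m$.

Under $\pi_\sigma$,
$$\mu=\mu_0\,(1-\alpha_\sigma+f_\sigma),\qquad \mu t=\mu_0\sum_{j\in\sigma}(w_{(j)}-p_0)f_j .$$
In particular, $\mu/\mu_0\in[1/2,2]$ on $\{c\le c_*\}$, and $t\lesssim\delta$ everywhere. In the rest of the proof, $t$ is the vector $(t_i)$ over all $M$ workers and $\mathbf c$ is the vector of scores. By (18), $\mathbb E\|t\|^2\lesssim\delta^2m$.

### Step 3. The scores do not reveal $\sigma$

Use $(1+x)\log(1+x)-x\lesssim\min\{x^2,|x|^{3/2}\}$ together with (18). The law of $\mathbf c$ under $\pi_\sigma$ then has divergence $O(m)$ from its law under pure guessing. So the mutual information between $\sigma$ and $\mathbf c$ is $O(m)$.

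Let $\sigma'$ be a draw from the posterior of $\sigma$ given $\mathbf c$. For independent copies of $\sigma$ we would have $\mathbb E\,G^{|\sigma\cap\sigma'|}\le2^m$. The Donsker–Varadhan inequality and data processing therefore give
$$\mathbb E\sum_j\mathbb P(j\in\sigma\mid\mathbf c)^2=\mathbb E|\sigma\cap\sigma'|\lesssim\frac m{\log G}.\tag{19}$$

Put $\Gamma_j=\sum_{i:\,c_i\in I_j}f_j(c_i)^2$. Given $\sigma$, its mean lies in $[1/4,2]$ and its variance is at most $2f_j(c_*)^2$. By (18), the standard deviations of all the $\Gamma_j$ add up to $O(\eta)$.

Write $t=t^{\rm in}+t^{\rm out}$. Here $t^{\rm in}(c)=(w_{(j)}-p_0)f_j\mu_0/\mu$ if $c\in I_j$ with $j\in\sigma$, and $t^{\rm in}(c)=0$ otherwise. Property 2 and (18) give $\mathbb E\|t^{\rm out}\|^2\lesssim\delta^2\eta m$. Also
$$\big\|\mathbb E[t^{\rm in}\mid\mathbf c]\big\|^2\lesssim\delta^2\sum_j\mathbb P(j\in\sigma\mid\mathbf c)^2\,\Gamma_j .$$
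Using (19) and $\mathbb E\sum_j(\Gamma_j-2)_+\lesssim\eta$, we conclude that
$$\mathbb E\big\|\mathbb E[t\mid\mathbf c]\big\|\lesssim\delta\sqrt m\,\big(\sqrt\eta+(\log G)^{-1/2}\big).\tag{20}$$

### Step 4. Comparing accuracies

Condition on $\sigma$ and $\mathbf c$. Under label $k$, the answers have density $\prod_i(1+t_i\chi_k(Z_i))$ relative to uniform answers. Here $\chi_k$ equals $L$ at $k$ and $-L/(L-1)$ elsewhere. The terms in the expansion of this product are orthogonal. So the accuracy of any rule is
$$p_0+\langle\mathbf u,t\rangle+O(\|t\|^2),$$
where $\mathbf u$ depends only on the rule and $\|\mathbf u\|\lesssim1$ by Bessel's inequality. (For $\|t\|>1$ the statement is trivial.)

For a fixed procedure, the rule depends on $\sigma$ only through $\mathbf c$. By (20), its accuracy averaged over $\sigma$ is at most
$$p_0+C\delta\sqrt m\,\big(\sqrt\eta+(\log G)^{-1/2}\big)+C\delta^2m .$$

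Now consider a procedure that knows $\sigma$. With probability at least $1/2$, at most $K$ workers have scores in $I$ and $\sum_{j\in\sigma}\Gamma_j\ge m/8$. On this event, hire these workers and choose between labels $1$ and $2$ by the sign of $U=\sum_{i:\,c_i\in I}t_i(\chi_1-\chi_2)(Z_i)$. Otherwise, guess.

On this event the linear term equals $\mathbb E|U|/(2L)$, computed under uniform answers. The summands are then independent and symmetric, with $\mathbb EU^4\lesssim(\mathbb EU^2)^2$. Hence $\mathbb E|U|\gtrsim(\mathbb EU^2)^{1/2}\gtrsim\delta\sqrt m$. The optimal accuracy is therefore at least $p_0+\delta\sqrt m/C-C\delta^2m$.

Choose $\eta$ small and $G$ large. Then put $m=\lfloor\min\{d,\delta^{-2}\}/C'\rfloor$, with $C'$ large in terms of $\eta$ and $G$. For large $C_0$ we have $m\ge1$, and Step 1 supplies the $mG$ candidates. The regret averaged over $\sigma$ is $\gtrsim\delta\sqrt m\asymp\min\{1,\varepsilon\}$. ∎

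## Proof of Proposition 4: selection with the usual weights

Give every worker reliability $w=\frac12+\frac1{8\sqrt M}$. Since $n\le M$, Pinsker's inequality gives $\mathbb P(c_i\le n/2)\ge\frac12-\frac1{\sqrt{32}}>0.3$. So, with probability $1-o(1)$, at most $3M/4$ workers receive positive weight.

Replacing the answers of negatively weighted workers by fair coins cannot increase the error. The error is thus at least that of the best rule on $\lfloor3M/4\rfloor$ workers, which is majority voting, up to $o(1)$. By the central limit theorem, this is $\Phi(-\sqrt3/8)+o(1)$, where $\Phi$ is the standard normal distribution function. Majority voting on all $M$ workers has error $\Phi(-1/4)+o(1)$. The difference between these limits exceeds $0.01$. ∎
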